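# The Cost of Learning Equilibria with Privately Limited Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can rarely follow every policy, and it seldom knows which policies the other agents can follow. Bowling and Veloso identified classes of stochastic games and limitations in which equilibria still exist, and gave experimental evidence that they can be learned. This article shows that, apart from team games, their existence theorems cannot be strengthened to guarantees of efficient learning. We consider two agents who both know a general-sum discounted game, but who each know only their own limitation. For sufficiently large games and sufficiently small $\epsilon$, we determine how many bits they must exchange to reach an $\epsilon$-equilibrium, up to constant factors in the exponent. With $S$ states, $n$ actions, discount factor at least $1/2$, and fixed $\epsilon$, the worst-case cost is:

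1. $2^{\Theta(S\log^2 n)}$ in no-control games with convex limitations, and so $n^{\Theta(\log n)}$ in matrix games;
2. $2^{\Theta(\log S+\log^2 n+\min\{S,n\})}$ at a fixed discount factor, both for statewise convex limitations and for single-controller games with a statewise convex controller and a convex opponent;
3. $2^{\Theta(H\log^2(2n/H))}$ for statewise convex limitations, a fixed number $S\ge5$ of states, and effective horizon $H\le n$.

We also determine how each exponent depends on $\epsilon$. The lower bounds use no complexity assumptions and apply to every learning rule.

## 1. Introduction

Agents that share an environment are often built by different designers. The rules of the environment and the goals of the agents may be common knowledge. What each agent is able to do usually is not, since it depends on that agent's hardware and on the approximations its designer chose.

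Bowling and Veloso (2004) model such limitations as *restricted policy spaces*. They show that equilibria can disappear under limitations, even convex ones. They also prove that equilibria survive in five settings: matrix games, statewise convex limitations, no-control games, single-controller games, and team games. In their experiments, on two zero-sum matrix games, learners reach the restricted equilibrium although one is never told of the other's limitation.

Two questions follow. Do the conditions that guarantee an equilibrium also let uninformed agents find it quickly? If not, which of those conditions make it expensive? We answer both by measuring the information that must pass between two agents. The answers are expressed through the function

$$
\Phi(n,\epsilon)=\begin{cases}\epsilon^{-2}\log^2(2n\epsilon^2)&\text{if } n\epsilon^2\ge1,\\[2pt] n\log\big(2/(n\epsilon^2)\big)&\text{if } n\epsilon^2<1.\end{cases}
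$$

For large games and small $\epsilon$, the logarithm of the number of bits is $\Theta(S\,\Phi(n,\epsilon))$ in no-control games. At a fixed discount factor it is $\Theta(\log S+\Phi(n,\epsilon)+\min\{S,n\}\log(1/\epsilon))$ in the statewise convex and single-controller settings. With statewise convex limitations, a fixed number $S\ge5$ of states, and horizon $2\le H\le n$, it is $\Theta(\Phi(n,\epsilon/\sqrt H))$. In comparison, polynomially many bits suffice when the rewards are private and the limitations are public.

Section 2 reviews stochastic games and restricted equilibria. Section 3 defines the cost of learning and records the cases where it is small. Section 4 contains the main results. Section 5 discusses earlier work, including the sources of our techniques, and Section 6 concludes.

## 2. Stochastic Games and Limitations

We consider two-player stochastic games with at most $S$ states and at most $n\ge2$ actions per player. A game has a transition function $T$, rewards $R_1,R_2$ with values in $[-1,1]$, an initial state $s_0$, and a discount factor $\gamma\in[1/2,1)$. Its *horizon* is $H=1/(1-\gamma)$.

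For $x,y\in\mathbb R^m$ we write $\langle x,y\rangle=\frac1m\sum_i x_iy_i$ and $\|x\|=\langle x,x\rangle^{1/2}$. The usual unnormalized norms are $|x|_1$, $|x|_2$, and $|x|_\infty$. The simplex of mixed actions is $\Delta_n$, and $\log$ has base two.

### 2.1 Policies and Values

A policy assigns a mixed action to each state. We normalize the value of a joint policy $\pi$ to lie in $[-1,1]$:

$$
V_i^\pi(s)=(1-\gamma)\,E\Big[\sum_{t\ge0}\gamma^t r_i^t\;\Big|\;s^0=s,\pi\Big],\qquad V_i^\pi=V_i^\pi(s_0).
$$

Suppose that in every state two Markov chains have expected rewards within $\delta$, and next-state distributions within $\delta'$ in $|\cdot|_1$. Subtracting their Bellman equations shows that their values satisfy

$$
|V-V'|_\infty\le\delta+H\delta'. \tag{1}
$$

### 2.2 Restricted Equilibria

A *limitation* of player $i$ is a non-empty compact set $\overline\Pi_i$ of policies. It is *statewise convex* if it is a product, over the states, of convex sets of mixed actions.

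**Definition 1** *A joint policy $\pi\in\overline\Pi_1\times\overline\Pi_2$ is an $\epsilon$-equilibrium if neither player $i$ can raise $V_i^\pi$ by more than $\epsilon$ by switching to another policy in $\overline\Pi_i$. When $\epsilon=0$ it is a restricted equilibrium.*

Bowling and Veloso (2004, Theorems 1–5) prove that restricted equilibria exist in the following classes.

- **NC (no-control).** Transitions do not depend on actions, and both limitations are convex. Matrix games are the case $S=1$.
- **SW (statewise).** The game is arbitrary, and both limitations are statewise convex. Here their proof gives policies that form an equilibrium from every initial state at once.
- **SC (single-controller).** Transitions do not depend on player 2's action, $\overline\Pi_1$ is statewise convex, and $\overline\Pi_2$ is convex.
- **Team.** The rewards are equal, and the limitations are arbitrary.

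## 3. Learning with Private Limitations

### 3.1 The Model

Both players know the game, and player $i$ alone knows $\overline\Pi_i$. They have unlimited computation and shared randomness. They exchange bits according to a protocol, which may be tailored to the game, and then each outputs its own policy.

**Definition 2** *The cost of a game is the least worst-case number of bits used by a protocol that, for every pair of limitations allowed by the class, outputs an $\epsilon$-equilibrium with probability at least $3/4$. We write $B_{\mathrm{NC}}$, $B_{\mathrm{SW}}$, and $B_{\mathrm{SC}}$ for the largest cost in each class, given $S,n,\gamma,\epsilon$.*

Communication bounds learning time, as Conitzer and Sandholm (2004) and Hart and Mansour (2010) observed for private rewards.

**Fact 1** *Suppose two learners play a game of cost $B$ for $t$ steps, observing all states, actions, and rewards. If for all allowed limitations they then output an $\epsilon$-equilibrium with probability at least $3/4$, then $t\ge B/(2\lceil\log n\rceil)$.*

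**Proof.** A protocol can simulate the learners by announcing their actions and drawing the transitions from the shared randomness. □

### 3.2 When Learning Is Cheap

The next three facts use standard arguments. They show what a hard example must avoid.

**Fact 2** *In NC, SW, and SC, if the rewards are private and everything else is public, then $O(Sn^2\log(2/\epsilon))$ bits suffice.*

**Proof.** The players exchange their rewards, rounded to within $\epsilon/2$, and select the same restricted equilibrium of the rounded game. □

**Fact 3** *Team games have cost $O(\epsilon^{-1}Sn\log(nH/\epsilon))$.*

**Proof.** By (1), a policy can be announced with $O(Sn\log(nH/\epsilon))$ bits so that rounding changes no value by more than $\epsilon/8$. The players take turns. Each switches if it can gain more than $\epsilon/2$ against the other's announced policy. A switch raises the common value by at least $\epsilon/4$, so there are at most $8/\epsilon$ switches. When neither switches, they are at an $\epsilon$-equilibrium. □

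**Fact 4** *Zero-sum games in NC have cost polynomial in $S$, $n$, and $1/\epsilon$.*

**Proof.** The value is bilinear in the policies. Each player runs projected online gradient ascent on its own limitation (Zinkevich, 2003), announcing its policies with enough precision to determine values within $\epsilon/16$. The sets have diameter at most $\sqrt{2S}$ and the gradients have length at most $\sqrt n$. After $O(Sn/\epsilon^2)$ rounds both average regrets are at most $\epsilon/2$, so the average policies form an $\epsilon$-equilibrium. □

Fact 4 covers both games in the experiments of Bowling and Veloso.

## 4. The Cost of Equilibria

We first develop tools for upper and lower bounds, and then apply them to each class. Three properties of $\Phi$ follow directly from its definition:

- Multiplying $n$ or $\epsilon$ by a constant changes $\Phi$ by at most a constant factor.
- $\Phi(n,\epsilon)=\Omega(\log^2n+\log(1/\epsilon))$ for $n\ge2$ and $\epsilon\le1$.
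- $K\,\Phi(n/K,\epsilon)=\Phi(n,\epsilon/\sqrt K)$.

By the second property, the factor $\log n$ in Fact 1 does not affect the order of any exponent below.

### 4.1 Describing a Limitation

Call a function $\psi:\Delta_n\to\mathbb R$ a *test* if it has one of two forms:

- $\psi$ is linear, with coefficients in $[-1,1]$;
- $\psi(x)=H^{-1/2}\ln(\ell(x)+1/H)$, where $\ell$ is linear with coefficients in $[0,1]$.

**Lemma 1** *Given $N\ge n$ tests and $0<\delta\le1$, the simplex $\Delta_n$ can be partitioned into $2^{O(\Phi(N,\delta))}$ cells so that each test varies by at most $\delta$ on each cell.*

The proof is a sampling argument and is given in Appendix A. The next lemma turns partitions into protocols.

**Lemma 2** *Suppose player 1's mixed actions are publicly partitioned into at most $K$ cells in each state. Suppose that moving player 1's policy within a product of cells changes both values by at most $\delta$, whatever player 2's policy. For limitations that have a restricted equilibrium, a $4\delta$-equilibrium can be found with $O(K^S)$ bits. If $\overline\Pi_1$ is statewise convex, then $O(SK)$ bits suffice.*

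**Proof.** Fix a public representative of each product of cells. Player 1 lists the products that meet $\overline\Pi_1$. This takes $K^S$ bits, or $SK$ bits if $\overline\Pi_1$ is itself a product.

Player 2 looks for a $2\delta$-equilibrium of the game in which player 1 is limited to the listed representatives. One exists: take a restricted equilibrium and replace player 1's policy by its representative. Player 2 names the product it found, and player 1 outputs any of its own policies in that product. This adds at most $2\delta$ to either player's gain from deviating. □

### 4.2 A Source of Hardness

Our main lower bounds start from a fixed point problem whose description is divided between the players.

**Lemma 3** *There are constants $c,m_0,L_0>0$ such that the following holds for all even $m\ge m_0$ and all $L\ge L_0$. Let $Q=[-1,1]^m$. Player 1 is given $f:Q\to Q$ and player 2 is given $g:Q\times Q\to Q$, where*

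$$
|f(x)-f(x')|_\infty\le L\|x-x'\|,\qquad |g(y,z)-g(y',z')|_\infty\le L\big(\|y-y'\|+\|z-z'\|\big).
$$

*Any protocol in which player 1 outputs, with probability at least $3/4$, a point $x\in Q$ with $\|g(x,f(x))-x\|\le1/L$ uses at least $L^{cm}$ bits.*

Ganor, Karthik, and Pálvölgyi (2021) prove a $2^{\Omega(m)}$ bound of this kind at constant accuracy. We need two further properties: the bound must grow with $L$, and each single coordinate of $f$ and $g$ must be Lipschitz in the averaged norm. The proof is in Appendix B.

Now define the *cube game* of dimension $D$. Player 1 picks $(u,u')$ from a private set $X$, and player 2 picks $(v,v')$ from a private set $Y$. Both sets are non-empty compact convex subsets of $[-1,1]^D\times[-1,1]^D$. Player 1 receives $\langle u,v\rangle$ and player 2 receives $\langle u',v'\rangle$.

**Lemma 4** *There are an integer $D_0$ and a constant $0<\delta_0\le1/2$ such that, for $D\ge D_0$ and $\delta\le\delta_0$, finding a $\delta$-equilibrium of the cube game takes $\delta^{-\Omega(D)}$ bits.*

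**Proof.** Let $m$ be the largest even integer with $3m\le D$, so that $D\le4m$. Take $f$ and $g$ as in Lemma 3, with $L=\delta^{-1/7}$. Pad all vectors below with zeros. Let $X$ and $Y$ be the convex hulls, over $x,y,z\in Q$, of the pairs

$$
\begin{aligned}
u&=\big(x,\,-\tfrac12\|x\|^2\mathbf 1,\,0\big), & u'&=\big(x,\,f(x),\,\mathbf 1\big),\\
v&=\big(g(y,z),\,\mathbf 1,\,0\big), & v'&=\big(y,\,z,\,-\tfrac12(\|y\|^2+\|z\|^2)\mathbf 1\big).
\end{aligned}
$$

Represent a $\delta$-equilibrium by distributions of $x$ and of $(y,z)$. Put $\bar x=Ex$, $\bar f=Ef(x)$, and $\bar g=Eg(y,z)$. The players' best deviations are $x=\bar g$ and $(y,z)=(\bar x,\bar f)$, which gain

$$
\frac m{2D}E\|x-\bar g\|^2\qquad\text{and}\qquad\frac m{2D}E\big(\|y-\bar x\|^2+\|z-\bar f\|^2\big).
$$

Both expectations are therefore at most $\eta^2$, where $\eta=\sqrt{8\delta}$. The first gives $\|\bar x-\bar g\|\le\eta$ and $E\|x-\bar x\|\le\eta$, and hence $\|\bar f-f(\bar x)\|\le L\eta$. Combining these with the second,

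$$
\|g(\bar x,f(\bar x))-\bar x\|\le\eta+L\big(\eta+(L+1)\eta\big)=(L+1)^2\eta.
$$

This is at most $1/L$ for small $\delta$. Player 1 reads $\bar x$ from its own output, so Lemma 3 applies. □

### 4.3 Matrix Games and No-Control Games

The size of the lower bound depends on how large a cube game fits into a game with $n$ actions. Define a *bundle* to be a list of $S$ matrix games with rewards in $[-1,1]$. A policy chooses a mixed action in each of them, and a player's value is its average reward over the list.

**Lemma 5** *If $Sn$ is sufficiently large and $\epsilon$ sufficiently small, there is a bundle with at most $n$ actions whose cost under convex limitations is $2^{\Omega(S\Phi(n,\epsilon))}$.*

**Proof.** *A matrix of signs.* Given an integer $q\ge1$, let $q'=400q$, except that $q'=1$ if $q=1$. We claim there is a matrix $M\in\{\pm1\}^{q\times q'}$ with

$$
[-1,1]^q\subseteq\Big\{\frac{2\sqrt q}{q'}M\tilde v:\tilde v\in[-1,1]^{q'}\Big\}. \tag{2}
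$$

This is clear for $q=1$. Otherwise draw the columns $M_b$ independently and uniformly. For $|z|_2=1$, Khintchine's inequality gives $E|M_b\cdot z|\ge1/\sqrt2$ (Szarek, 1976). The symmetrization and contraction inequalities (Ledoux & Talagrand, 1991) give

$$
E\sup_{|z|_2=1}\Big|\frac1{q'}\sum_b|M_b\cdot z|-E|M_1\cdot z|\Big|\le4E\Big|\frac1{q'}\sum_bM_b\Big|_2\le4\sqrt{q/q'}=\frac15.
$$

So some $M$ has $|M^\top z|_1/q'\ge|z|_2/2$ for all $z$. The convex set on the right of (2) then has support function at least $\sqrt q\,|z|_2$. It contains the ball of radius $\sqrt q$, which proves (2).

*The bundle.* Let $k$ be a positive integer with $Sk^2\ge2$ and $q'k2^k\le n$. Choose disjoint sets $J_1,J_2\subseteq[S]\times[k]\times[k]$, each of size $\lfloor Sk^2/2\rfloor$. The actions of the two players are

$$
(i,a,\alpha)\in[k]\times[q]\times\{\pm1\}^k,\qquad(j,b,\beta)\in[k]\times[q']\times\{\pm1\}^k.
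$$

In game $s$, player $p$ receives $\alpha_jM_{ab}\beta_i$ if $(s,i,j)\in J_p$, and zero otherwise.

Call a policy *balanced* if $(i,a)$, or respectively $(j,b)$, is uniform in every game. For balanced policies define

$$
u^{sij}_a=E[\alpha_j\mid s,i,a],\qquad\tilde v^{sij}_b=E[\beta_i\mid s,j,b],\qquad v^{sij}=\frac{2\sqrt q}{q'}M\tilde v^{sij}.
$$

Concatenate these vectors over $J_1$ to obtain $u,v$, and over $J_2$ to obtain $u',v'$. Each has dimension $D=q\lfloor Sk^2/2\rfloor$. This decoding is linear in the balanced policy. Its image contains the whole cube, because the signs can be drawn independently with any means and (2) holds. Player $p$'s value is

$$
\frac1{Sk^2}\sum_{(s,i,j)\in J_p}\frac{\langle u^{sij},v^{sij}\rangle}{2\sqrt q},
$$

which is its cube game payoff times a fixed factor of at least $1/(6\sqrt q)$.

Limit the players to the balanced policies that decode into $X$ and $Y$. These limitations are compact and convex, and they decode onto $X$ and $Y$. An $\epsilon$-equilibrium thus gives a $\delta$-equilibrium of the cube game, with $\delta=6\sqrt q\,\epsilon$. If $D\ge D_0$ and $\delta\le\delta_0$, Lemma 4 shows that the logarithm of the cost is $\Omega(Sqk^2\log(1/\delta))$.

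*The parameters.* Let $\kappa=\min\{\delta_0^2/36,1/3200\}$. If $n<D_0/\kappa$, take $q=k=1$. Then $S$ is large and $\Phi(n,\epsilon)=O(\log(1/\epsilon))$, so the claim follows.

Otherwise take $q=\lfloor\kappa\min\{n,\epsilon^{-2}\}\rfloor$, which is at least $D_0$ for small $\epsilon$. Take the largest $k$ with $400qk2^k\le n$. Then $k\ge2$ and $\delta\le\delta_0\min\{1,\epsilon\sqrt n\}$. If $n\epsilon^2\ge1$, then $q=\Omega(\epsilon^{-2})$ and $k=\Omega(\log(2n\epsilon^2))$. If $n\epsilon^2<1$, then $q=\Omega(n)$ and $\log(1/\delta)\ge\frac12\log(2/(n\epsilon^2))$. In both cases $qk^2\log(1/\delta)=\Omega(\Phi(n,\epsilon))$. □

**Theorem 1** *There are constants $n_0,\epsilon_0>0$ such that, whenever $Sn\ge n_0$ and $\epsilon\le\epsilon_0$,*

$$
\log B_{\mathrm{NC}}=\Theta\big(S\,\Phi(n,\epsilon)\big).
$$

*All constants are independent of $\gamma\in[1/2,1)$.*

**Proof (Lower Bound).** Make the games of Lemma 5 the states, and let every transition be uniform. Each state has discounted weight $\gamma/S$, except that $s_0$ has an extra $1-\gamma$. Scale down the rewards at $s_0$ to cancel this excess. Values are then $\gamma$ times those of the bundle, so an $\epsilon$-equilibrium is a $2\epsilon$-equilibrium of the bundle. □

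**Proof (Upper Bound).** A value is an average of expected rewards over the states, with weights that do not depend on the policies. In each state, apply Lemma 1 with $\delta=\epsilon/4$ to the $2n$ *reward tests* $x\mapsto R_i(s,x,b)$, where $b$ ranges over player 2's actions. Then apply Lemma 2. □

*Example: Two Switches.* Suppose two instruments follow a trajectory that neither controls, and each is either on or off in each state. Let each have a private convex constraint that couples its behavior across states. Theorem 1 shows that $2^{\Omega(S)}$ steps of learning can be needed at a fixed accuracy, although every state is a publicly known $2\times2$ game.

### 4.4 Statewise Convex Limitations and Single-Controller Games

A statewise convex limitation can be described one state at a time, so one might expect the cost to be about $S$ times that of a matrix game. This is false, because the values of many states can jointly carry a high-dimensional signal.

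**Theorem 2** *Fix $\gamma\in[1/2,1)$. There are constants $n_0,\epsilon_0>0$ such that, for all $S\ge1$, $n\ge n_0$, and $\epsilon\le\epsilon_0$, both $\log B_{\mathrm{SW}}$ and $\log B_{\mathrm{SC}}$ are*

$$
\Theta\big(\log S+\Phi(n,\epsilon)+\min\{S,n\}\log(1/\epsilon)\big).
$$

*The constants may depend on $\gamma$.*

**Proof (Lower Bound).** It suffices to obtain each term separately. Both classes contain the matrix games, so Theorem 1 gives $\Phi(n,\epsilon)$. This term dominates the first when $S$ is bounded, and the third when $\min\{S,n\}$ is bounded.

For the first term, let both players choose signs in each of $S$ states, and pay player 2 their product. Use the transitions and scaling of Theorem 1. Limit player 1 to a single deterministic policy $\alpha\in\{\pm1\}^S$, drawn uniformly, and leave player 2 unlimited. For $\epsilon\le1/4$, player 2's vector $y$ of mean signs must satisfy $\langle\alpha,y\rangle\ge1/2$. A fixed $y$ does so with probability at most $e^{-S/8}$. Once the randomness is fixed, a $t$-bit protocol leaves player 2 at most $2^t$ possible outputs. Hence $t=\Omega(S)$.

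*The third term for SC.* Let $D$ be the largest integer with $4D+1\le\min\{S,n\}$. At $s_0$ there is no reward, and player 1 chooses an absorbing state $(j,\alpha)\in[2D]\times\{\pm1\}$. There player 2 chooses a sign $\beta$. The reward $\alpha\beta$ goes to player 1 if $j\le D$, and to player 2 otherwise.

Require player 1 to choose $j$ uniformly, with $(E[\alpha\mid j])_j\in X$. This constrains a single state, so it is statewise convex. Require player 2 to act identically in $(j,+1)$ and $(j,-1)$, with $(E[\beta\mid j])_j\in Y$. The values are $\gamma/2$ times the payoffs of the cube game, and Lemma 4 applies.

*The third term for SW.* Now neither limitation may couple states. Let $m$ be the largest even integer with $16m\le\min\{S,n\}$, and take $f,g$ as in Lemma 3 with $L=\epsilon^{-1/7}$. Player 1 owns states $a_j^\pm$ for $j\le2m$, and player 2 owns states $b_i^\pm$ for $i\le m$. The state $s_0$ pays nothing and leads uniformly to these $6m$ states.

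Only the owner's action matters in a state. An action names a next state, among those of the other player, and a reward of $\pm1$ for each player. So there are at most $16m$ actions. Drawing the three components independently realizes any next-state distribution and any expected rewards in $[-1,1]$. The owner is limited to the convex hull of the mixed actions in Table 1.

| State | Parameter $\theta$ | Next state, for each sign $\nu$ | Signal $\omega(\theta)$ |
|---|---|---|---|
| $a_j^\pm$, $j\le m$ | $t\in[-1,1]$ | $b_j^\nu$ with probability $(1+\nu t)/2$ | $t$ |
| $a_{m+j}^\pm$, $j\le m$ | $x\in Q$ | each $b_i^\nu$ with probability $(1+\nu x_i)/(2m)$ | $f_j(x)$ |
| $b_i^\pm$ | $w\in Q\times Q$ | each $a_j^\nu$ with probability $(1+\nu w_j)/(4m)$ | $g_i(w)$ |

Table 1: The owner's expected reward is $-\gamma\|\theta\|^2/2$. The other player's is $\pm\omega(\theta)$, with the sign of the current state.

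Take an $\epsilon$-equilibrium, and represent it by a distribution of $\theta$ in each state. Define

$$
x_i^*=\frac{V_1(b_i^+)-V_1(b_i^-)}{2(1-\gamma)},\qquad w_j^*=\frac{V_2(a_j^+)-V_2(a_j^-)}{2(1-\gamma)}.
$$

Let $\hat x$ and $\hat w=(\hat y,\hat z)$ be these vectors with each coordinate clipped to $[-1,1]$. In the three rows of the table, let $\theta^*$ be $x_j^*$, $x^*$, and $w^*$ respectively, and let the *target* $\hat\theta$ be its clipped version.

If the owner uses $\theta$ once and then resumes its policy, its value is a constant plus

$$
\gamma(1-\gamma)\big(\langle\theta,\theta^*\rangle-\tfrac12\|\theta\|^2\big).
$$

The target maximizes this expression, and it beats $\theta$ by at least $\frac12\gamma(1-\gamma)\|\theta-\hat\theta\|^2$. Write $e(s)^2=E\|\theta-\hat\theta\|^2$ for state $s$.

Let a player switch to the target in all of its states. By telescoping, its gain is the expected discounted sum of these one-step gains along the new trajectory. All of them are non-negative, and the state at time one is uniform. Since neither player gains more than $\epsilon$,

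$$
\frac1m\sum_se(s)^2=O(\epsilon). \tag{3}
$$

Next consider the value of the player who does not own a pair of states $s^\pm$. It is

$$
V(s^\pm)=E\big[\pm(1-\gamma)\omega(\theta)+\gamma C(\theta)\big],
$$

where $C(\theta)$ is that player's expected value at the next state. The two states share $\omega$, $C$, and $\hat\theta$. In the norm $\|\cdot\|$, the function $\omega$ is $2L$-Lipschitz and $C$ is $1$-Lipschitz. Therefore

$$
\Big|\frac{V(s^+)-V(s^-)}{2(1-\gamma)}-\omega(\hat\theta)\Big|\le(L+H)\big(e(s^+)+e(s^-)\big).
$$

Clipping the fraction does not increase the left side. By (3), each of $\|\hat y-\hat x\|$, $\|\hat z-f(\hat x)\|$, and $\|\hat x-g(\hat y,\hat z)\|$ is $O(L\sqrt\epsilon)$.

Player 1 knows the mean $\bar x_j$ of its parameter at $a_j^+$, and (3) gives $\|\bar x-\hat x\|=O(\sqrt\epsilon)$. It follows that $\|g(\bar x,f(\bar x))-\bar x\|=O(L^2\sqrt\epsilon)$, which is at most $1/L$ for small $\epsilon$. Lemma 3 gives a cost of $\epsilon^{-\Omega(m)}$. □

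**Proof (Upper Bound).** Let $\delta=\epsilon/(14H)$. If $n\le S$, partition $\Delta_n$ into $(O(1/\delta))^n$ cells of diameter $\delta$ in $|\cdot|_1$. Then (1) and Lemma 2 settle both classes.

If $S<n$ in SC, partition $\Delta_n$ by Lemma 1 using the reward tests. Refine this by a partition of the next-state distributions into $(O(1/\delta))^S$ sets of diameter $\delta$ in $|\cdot|_1$. Again (1) and Lemma 2 apply.

It remains to treat $S<n$ in SW. For $v=(v_1,v_2)\in[-1,1]^{2S}$, let $G_s^v$ be the matrix game with payoffs

$$
(1-\gamma)R_i(s,a,b)+\gamma\sum_{s'}T(s,a,b,s')v_i(s').
$$

Fix a $\delta$-net of these vectors in $|\cdot|_\infty$, of size $(O(1/\delta))^{2S}$. For each $v$ in the net and each $s$, apply Lemma 1 to the reward tests of $G_s^v$, and fix a representative of each cell. Player 1 lists the cells that meet its allowed set at $s$. This takes $S\,2^{O(S\log(1/\delta)+\Phi(n,\delta))}$ bits in total.

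Player 2 searches for one $v$ and, in each state, a listed representative and an allowed mixed action of its own, subject to two conditions. The pair must be a $4\delta$-equilibrium of $G_s^v$, with player 1 limited to the listed representatives. Its payoffs must be within $3\delta$ of $v(s)$.

The search succeeds. Take a restricted equilibrium that is optimal from every state, with values $V$. In each state it is an exact equilibrium of $G_s^V$ over the allowed sets, with payoffs $V(s)$. Rounding $V$ to the net and passing to representatives changes each payoff by at most $2\delta$.

Player 2 names $v$ and the cells, and player 1 picks an allowed mixed action in each. The result is a $6\delta$-equilibrium of each $G_s^v$, with payoffs within $4\delta$ of $v(s)$. Iterating the Bellman equations, player $i$'s value is at least $v_i-4H\delta$, while any allowed deviation has value at most $v_i+10H\delta$. The gap is at most $\epsilon$. □

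### 4.5 Long Horizons

Theorem 2 holds the discount factor fixed. When the number of states is fixed instead, a horizon of $H$ has the same effect as dividing $\epsilon$ by $\sqrt H$.

**Theorem 3** *Fix $S\ge5$. There are constants $n_0,\epsilon_0>0$ such that, for $n\ge n_0$, $\epsilon\le\epsilon_0$, and $2\le H\le n$,*

$$
\log B_{\mathrm{SW}}=\Theta\big(\Phi(n,\epsilon/\sqrt H)\big).
$$

*The constants may depend on $S$.*

**Proof (Lower Bound).** Let $K=\lfloor\min\{H,n/2\}\rfloor$, so $H/4\le K\le H$. Take the bundle of Lemma 5 with $K$ games, $\lfloor n/K\rfloor$ actions, and accuracy $3\epsilon$.

At $s_0$ there is no reward, and each player names a game of the bundle and an action in it. If the names differ, play stays at $s_0$. If they agree, play moves to one of four absorbing states with rewards $(\pm1,\pm1)$. The signs are drawn so that their means are the rewards in the named game.

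Each player must name the game uniformly, and its conditional mixed actions must lie in its limitation for the bundle. This is a convex constraint on one state. The names agree with probability $1/K$, so the values are those of the bundle times

$$
\frac\gamma{\gamma+K(1-\gamma)}\ge\frac13.
$$

The logarithm of the cost is thus $\Omega(K\Phi(n/K,\epsilon))=\Omega(\Phi(n,\epsilon/\sqrt H))$. □

**Proof (Upper Bound).** Let $\delta\le1/S$. In each state $s$, apply Lemma 1 with accuracy $\delta/\sqrt H$ to the reward tests and the $Sn$ tests

$$
x\mapsto H^{-1/2}\ln\big(T(s,x,b,s')+1/H\big).
$$

Take two policies of player 1 in the same product of cells, and any policy of player 2. The expected rewards differ by at most $\delta$. The two transition matrices satisfy $P+1/H\le e^\delta(P'+1/H)$ entrywise, and also with $P$ and $P'$ exchanged.

Define stochastic matrices $P^0$ and $P^1$ by the off-diagonal entries $P^0=\min\{P,P'\}$ and $P^1=\min\{P,e^\delta P^0\}$, with the remaining mass on the diagonal. The rows of $P$ and $P^1$ differ by at most $2S(e^\delta-1)/H$ in $|\cdot|_1$. By (1), their values differ by $O(S\delta)$.

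Off the diagonal, $P^0\le P^1\le e^\delta P^0$. The matrix-forest theorem (Chebotarev & Shamis, 1997) expresses each entry of the stochastic matrix $(1-\gamma)(I-\gamma P)^{-1}$ as a ratio of two polynomials in the off-diagonal entries of $P$. Both have non-negative coefficients and degree less than $S$. Passing from $P^1$ to $P^0$ therefore changes each entry by a factor within $e^{\pm S\delta}$, and each value by $O(S\delta)$.

The same argument compares $P'$ with $P^0$. So values vary by $O(S\delta)$ on a product of cells. Take $\delta$ to be a small multiple of $\epsilon/S$ and apply Lemma 2. □

### 4.6 Summary

Table 2 collects the results at a fixed small accuracy. No-control games have the simplest dynamics, yet they are the only class whose cost is exponential in $S$ when the number of actions and the discount factor are fixed. The reason is that in NC both limitations may couple the states.

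| Class | Worst-case bits |
|---|---|
| Team games | $O(Sn\log(nH))$ |
| Matrix games, convex limitations | $n^{\Theta(\log n)}$ |
| SW or SC, fixed $\gamma$ | $2^{\Theta(\log S+\log^2n+\min\{S,n\})}$ |
| SW, fixed $S\ge5$, $2\le H\le n$ | $2^{\Theta(H\log^2(2n/H))}$ |
| NC | $2^{\Theta(S\log^2n)}$ |

Table 2: The cost of an $\epsilon$-equilibrium in large two-player games, for a small fixed $\epsilon$.

## 5. Related Work

### 5.1 Communication in Games

Work on the communication needed for equilibrium has mainly treated private rewards. Babichenko and Rubinstein (2017) proved a polynomial lower bound for two-player matrix games at constant accuracy, and Göös and Rubinstein (2018) raised it to $n^{2-o(1)}$. Fact 2 explains why bounds in that model cannot be superpolynomial.

The closest technical predecessor is the work of Ganor et al. (2021) on fixed points of composed functions, a problem introduced by Roughgarden and Weinstein (2016). The lower bound in Theorem 1 for bounded $n$ and constant $\epsilon$ can be obtained from their theorem by the argument of Lemma 4. That argument is a version of the imitation game of McLennan and Tourky (2005).

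Our proof of Lemma 3 follows the plan of these papers. It lifts a path-following problem to communication, and then embeds the paths in a continuous map as in Hirsch, Papadimitriou, and Vavasis (1989) and Rubinstein (2016). We use smooth curves, which give a single formula for the map at every accuracy.

### 5.2 Computing Equilibria

Lipton, Markakis, and Mehta (2003) compute approximate Nash equilibria in time $n^{O(\log n/\epsilon^2)}$ by sampling. Lemma 1 refines the same method, which goes back to Maurey; Carl (1985) gives related covering estimates for linear maps. Under complexity hypotheses, this running time is nearly optimal in $n$ (Rubinstein, 2016) and in $\epsilon$ (Golowich, 2026). Theorem 1 finds the same scale for a different resource, with no hypothesis and with only a constant lost in the exponent. It gives no new lower bound on the time to compute an unrestricted Nash equilibrium.

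The rows and columns in Lemma 5 are a form of birthday repetition (Aaronson, Impagliazzo, & Moshkovitz, 2014; Babichenko, Papadimitriou, & Rubinstein, 2016). Inclusion (2) is a Kashin representation (Kashin, 1977). Golowich's reduction also packs many variables into actions made of sign vectors.

Daskalakis, Golowich, and Zhang (2023) and Jin, Muthukumar, and Sidford (2023) prove that equilibria of turn-based stochastic games are PPAD-hard to compute. Our construction for SW borrows their idea of using the values of states as signals.

## 6. Conclusion

We asked whether the conditions of Bowling and Veloso allow agents to find an equilibrium quickly without knowing each other's limitations. For team games they do. For the other four classes, no learning rule works in a polynomial number of steps in the worst case, even at a fixed accuracy and with full knowledge of the game.

The hard games are general-sum, and the hard limitations have long descriptions. The latter is unavoidable, since a short description could simply be sent. Our upper bounds count bits and ignore computation.

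Two questions remain. Theorems 2 and 3 fix either the discount factor or the number of states, so the joint dependence on both is open. We have also not optimized constants, and the largest $\epsilon$ at which the cost is superpolynomial is unknown.

## Appendix A. Proof of Lemma 1

**Proof.** Let $\hat x$ be the empirical distribution of $k$ samples from $x$. We first show that every test satisfies

$$
\Pr\big[|\psi(\hat x)-\psi(x)|\ge u\big]\le2e^{-ku^2/2}. \tag{4}
$$

For linear tests this is Hoeffding's inequality. For the others, let $t=\ell(x)$. By the Chernoff bound, $\ell(\hat x)$ deviates as far as a given level $t'\ge0$ with probability at most $\exp(-k(t-t')^2/(2\max\{t,t'\}))$. If the larger of $t+1/H$ and $t'+1/H$ is $e^w$ times the smaller, then

$$
\frac{(t-t')^2}{\max\{t,t'\}}\ge\frac{(e^w-1)^2}{He^w}\ge\frac{w^2}H.
$$

Taking $w=u\sqrt H$ in each direction proves (4).

Collect the tests into a map $\psi:\Delta_n\to\mathbb R^N$. After halving $\delta$, it suffices to cover the image by $2^{O(\Phi(N,\delta))}$ cubes of half-side $\delta$.

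Suppose $N\delta^2\ge1$. Put $k=\lceil2\delta^{-2}\ln(2N\delta^2)\rceil$ and $p=e^{-k\delta^2/2}$, so $p\le1/(2N\delta^2)\le1/2$. Let $z$ be $(\psi(x)-\psi(\hat x))/\delta$ with each coordinate rounded toward zero. By (4),

$$
E|z|_1\le N\sum_{j\ge1}2p^{j^2}\le4Np\le2\delta^{-2}.
$$

Thus $\psi(x)$ is within $\delta$ of $\psi(\hat x)+\delta z$ in every coordinate, for some empirical distribution $\hat x$ and some integer vector $z$ with $|z|_1\le l=\lceil2\delta^{-2}\rceil$. There are at most $\binom{N+k}k\binom{2N+l}l$ such pairs. Both $k$ and $l$ lie between $\delta^{-2}$ and $O(\delta^{-2}\log(2N\delta^2))$. The inequality $\binom{a+b}b\le(e(1+a/b))^b$ gives the required count.

If $N\delta^2<1$, first cover the image by $2^{O(N)}$ cubes of half-side $N^{-1/2}$. Then divide each into $\lceil1/(\delta\sqrt N)\rceil^N$ smaller cubes. □

## Appendix B. Proof of Lemma 3

We begin with a hard problem about paths in a graph. We draw the paths as curves, define a map whose approximate fixed points lie at their ends, and divide that map between the players.

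Write $m=2d$ with $d\ge30$. Define $\rho$, $\sigma$, and $h$ by

$$
\sigma=\rho/1000,\qquad h=\sigma^3/96,\qquad L=10/(\rho h).
$$

Then $\rho=\Theta(L^{-1/4})$, and we may assume $\rho\le1/25$. Let $N$ be the largest power of two with $N^5\le\rho^{-d/24}$. For large $L_0$ we have $N=L^{\Omega(m)}$.

### B.1 A Hard Path Problem

Consider a search problem on bit strings in which every input has a solution. An input is *critical* if its solution is unique. The *critical block sensitivity* is the largest $b$ such that every function selecting solutions has a critical input and $b$ disjoint sets of bits, each of which changes the selected solution when flipped.

We use the following theorem of Göös and Pitassi (2018, Theorem 1 and Section 2.2), which builds on Huynh and Nordström (2012). For each input bit, give each player an element of $\mathbb Z_4$, and let the bit be one exactly when their sum is $2$ or $3$. Then solving the search problem with probability $3/4$ requires $\Omega(b)$ bits of communication.

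Our inputs give each vertex in $\{0,\dots,N-1\}$ a predecessor pointer and a successor pointer, where a pointer to oneself means "none." An input is *valid* if the pointers consistently describe a partition into directed paths, each with at least one edge, one of which starts at $0$. The solutions of a valid input are the endpoints other than $0$. Every vertex is a solution of an invalid input.

The critical block sensitivity is $\Omega(N)$, by the following argument of Göös and Rubinstein (2018, Section 3.2). Take a uniformly random path $0=v_1,\dots,v_N$, which is a critical input, and a uniform $j\in[N/2-1]$. Modify the path in one of two ways:

1. Delete the edge $(v_{2j},v_{2j+1})$.
2. Replace $(v_j,v_{j+1})$ and $(v_{N-j},v_{N-j+1})$ by $(v_j,v_{N-j+1})$.

Both give the same distribution on pairs of paths. The old solution $v_N$ lies on the path from $0$ under the second modification, and on the other path under the first. So for any selection function, one modification changes the answer with probability at least $1/2$. Different values of $j$ alter disjoint pointers, and averaging gives $b\ge(N-2)/4$.

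Write $a=(a_v)$ and $b=(b_v)$ from now on for the players' shares, grouped by vertex. Each $a_v$ has $N^4$ possible values.

### B.2 Drawing the Paths

There are $N^5$ vectors $\xi_\iota\in[-1,1]^d$ such that

$$
\Big\|\sum_\iota\mu_\iota\xi_\iota\Big\|\ge\rho|\mu|_\infty\quad\text{whenever $\mu$ has at most six non-zero entries.} \tag{5}
$$

To see this, draw them uniformly. The unit ball in the span of five of them has a $\rho$-net of size $(3/\rho)^5\le\rho^{-7}$. A $\|\cdot\|$-ball of radius $2\rho$ has probability at most $(\sqrt{2\pi e}\,\rho)^d\le\rho^{d/2}$. So some vector is within $\rho$ of the span of five others with probability at most $N^{30}\rho^{d/2-7}\le\rho^{d/4-7}<1$.

Assign distinct vectors $\xi_v$ to the vertices. Put $p_0=0$, and $p_v=\frac12(\mathbf 1,\xi_v/24)\in\mathbb R^{2d}$ for $v\ne0$. If $\mu$ sums to zero and has at most six non-zero entries, then some $v\neq0$ has $|\mu_v|\ge|\mu|_1/12$. Hence (5) gives

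$$
\sigma|\mu|_1\le\Big\|\sum_v\mu_vp_v\Big\|\le\Big|\sum_v\mu_vp_v\Big|_\infty\le\tfrac12|\mu|_1. \tag{6}
$$

Fix a valid input. For each of its paths $v_0,\dots,v_k$, we define probability vectors $\lambda(t)$ on the vertices, for $t\in[0,k]$. Let $e_v$ denote the point mass at $v$. For $0<j<k$ and $|\tau|\le1/2$, set

$$
\lambda(j+\tau)=\tfrac12(\tfrac12-\tau)^2e_{v_{j-1}}+(\tfrac34-\tau^2)e_{v_j}+\tfrac12(\tfrac12+\tau)^2e_{v_{j+1}}.
$$

For $0\le\tau\le1/2$, set $\lambda(\tau)=(1-\tau)e_{v_0}+\tau e_{v_1}$ and $\lambda(k-\tau)=\tau e_{v_{k-1}}+(1-\tau)e_{v_k}$. Then $\lambda$ is continuously differentiable, with $1\le|\dot\lambda|_1\le2$, and $|\ddot\lambda|_1\le4$ wherever it is defined. Also $\sum_ii\,\lambda_{v_i}(t)=t$.

Let $c(t)=\sum_v\lambda_v(t)p_v$, and let $\Gamma$ be the union of these curves. By (6), $\|\dot c\|\ge\sigma$, $|\dot c|_\infty\le1$, and $|\ddot c|_\infty\le2$. Call the part with $|t-j|\le1/2$ the *piece* of $v_j$. It is determined by the pointers of $v_j$, and on it $\lambda_{v_j}\ge1/2$.

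Suppose $P,P'\in\Gamma$ satisfy $\|P-P'\|<\sigma/2$, with $P$ on the piece of $v_j$. By (6), their weights satisfy $|\lambda-\lambda'|_1<1/2$, so $\lambda'_{v_j}>0$. The two points therefore lie on the same curve, with weights supported within two steps of $v_j$. Their parameters satisfy

$$
|t-t'|=\Big|\sum_i(i-j)(\lambda_{v_i}-\lambda'_{v_i})\Big|\le2\|P-P'\|/\sigma. \tag{7}
$$

In particular, the unit tangent $U=\dot c/\|\dot c\|$ is a function of the point of $\Gamma$, and $|U|_\infty\le1/\sigma$.

Put $\Lambda=8/\sigma^3=1/(12h)$. For all $P,P'\in\Gamma$,

$$
|P-P'|_\infty\le\Lambda\|P-P'\|,\qquad|U-U'|_\infty\le\Lambda\|P-P'\|. \tag{8}
$$

The first inequality follows from (6). When $\|P-P'\|<\sigma/2$, the second follows from (7) and $|U-U'|_\infty\le2|\dot c(t)-\dot c(t')|_\infty/\sigma^2$. Otherwise it follows from $|U|_\infty\le1/\sigma$.

Let $r=r(x)$ be the distance from $x$ to $\Gamma$, and let $P$ be a nearest point. For every $P'\in\Gamma$,

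$$
\langle x-P,P'-P\rangle\le\Lambda r\|P'-P\|^2. \tag{9}
$$

When $\|P-P'\|\ge\sigma/2$, this follows from the Cauchy–Schwarz inequality. Otherwise, optimality of $P$ gives $\langle x-P,(t'-t)\dot c(t)\rangle\le0$. The remainder $P'-P-(t'-t)\dot c(t)$ has norm at most $(t'-t)^2$, and (7) gives (9).

Now let $x,x'$ be within $3h$ of $\Gamma$, with nearest points $P,P'$. Adding the two instances of (9) gives

$$
\|P-P'\|^2-\langle x-x',P-P'\rangle\le\tfrac12\|P-P'\|^2.
$$

So in this neighborhood the nearest point $P(x)$ is unique and $2$-Lipschitz.

### B.3 The Map

Let $\chi$ be $3-r/h$ clipped to $[0,1]$. With $P=P(x)$ and $U$ the tangent at $P$, define

$$
\Psi(x)=\begin{cases}\chi\cdot\big(P+(h-r)U\big)&\text{if } r\le3h,\\0&\text{otherwise.}\end{cases}
$$

Since $|P|_\infty\le1/2$ and $2h/\sigma\le1/2$, the map takes $Q$ into $Q$. The function $\chi$ is $(1/h)$-Lipschitz and vanishes for $r\ge3h$. Together with (8), this gives

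$$
|\Psi(x)-\Psi(x')|_\infty\le\big(1/h+2\Lambda+1/\sigma+4h\Lambda\big)\|x-x'\|\le(2/h)\|x-x'\|.
$$

We claim that $F=\Psi(x)-x$ has norm at least $h/4$, unless $r\le3h$ and $P=p_v$ for a solution $v$. If $r>3h$, then $\|F\|=\|x\|\ge r$, because $0\in\Gamma$. Otherwise put $W=P-x$, so that

$$
F=W+\chi(h-r)U-(1-\chi)P.
$$

Suppose first that $P=0$. Then $\langle W,U\rangle\ge0$. For $r\le h$ this gives $\|F\|^2\ge r^2+(h-r)^2\ge h^2/2$. For $r>h$ the triangle inequality gives $\|F\|\ge r-(r-h)=h$.

Suppose next that $P$ is not an endpoint, so $W\perp U$. There are three cases.

1. If $r\le2h$, then $\chi=1$ and $\|F\|^2=r^2+(h-r)^2\ge h^2/2$.
2. If $r>2h$ and $P$ is on the piece of vertex $0$, then $P$ is parallel to $U$, so $\|F\|\ge r$.
3. Otherwise $r>2h$ and $\lambda_0\le1/2$. The first half of $P$ is $\frac12(1-\lambda_0)\mathbf 1$, so $\|P\|\ge1/6$. Since $\lambda_0$ never increases along a curve, the first half of $U$ is a non-negative multiple of $\mathbf 1$. The second half of $P$ is at most $1/24$ as long as the first, so $\langle P,U\rangle\ge-\|P\|/24$. If $(1-\chi)\|P\|\ge3r$, then $\|F\|\ge3r-2r=r$. If not, then $1-\chi\le18r\le1/2$, and
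$$
-\langle F,U\rangle=\chi(r-h)+(1-\chi)\langle P,U\rangle\ge r/4-r/8\ge h/4.
$$

This proves the claim.

### B.4 Dividing the Map

Let $K_v$ be the set of convex combinations of at most three of the points $p_u$ that put weight at least $1/2$ on $p_v$. This set is public, and it contains the piece of $v$ for every valid input. Let $\phi_v(x)$ be $4-\operatorname{dist}(x,K_v)/h$ clipped to $[0,1]$.

At most two vertices have $\phi_v(x)>0$. If three did, then by (6) their weight vectors would be within $8h/\sigma<1/4$ of one another. One of them would put weight at least $1/2$ on its own vertex and more than $1/4$ on each of two others, which is impossible.

Index the $N^5$ vectors in (5) by the pairs $(v,a_v)$, and let $\zeta_{v,a_v}\in Q$ be the corresponding vector written twice. Player 1's function is

$$
f_a(x)=\tfrac12\sum_v\phi_v(x)\,\zeta_{v,a_v}.
$$

It takes values in $Q$, and $|f_a(x)-f_a(x')|_\infty\le(2/h)\|x-x'\|$.

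Fix $b$, and let $(a,b)$ and $(a',b)$ encode valid inputs, with maps $\Psi_a$ and $\Psi_{a'}$. Suppose $a_v=a'_v$ whenever $\phi_v(x)=1$. Then the two inputs have the same pieces within $3h$ of $x$, so $\Psi_a(x)=\Psi_{a'}(x)$. Otherwise (5) gives $\|f_a(x)-f_{a'}(x)\|\ge\rho/2$. In both cases $|\Psi_a(x)-\Psi_{a'}(x)|_\infty\le(4/\rho)\|f_a(x)-f_{a'}(x)\|$. Hence, for all $x$ and $x'$,

$$
|\Psi_a(x)-\Psi_{a'}(x')|_\infty\le\frac4\rho\|f_a(x)-f_{a'}(x')\|+\Big(\frac4\rho+1\Big)\frac2h\|x-x'\|.
$$

Both coefficients are at most $L$. So the rule $g_b(x,f_a(x))=\Psi_a(x)$, taken over all $a$ valid with $b$, is well defined and satisfies the Lipschitz condition of the lemma. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Extend each coordinate of $g_b$ to $Q\times Q$ and clip it to $[-1,1]$. The result depends only on $b$, and it is player 2's function.

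Run the given protocol on $f_a$ and $g_b$. Since $1/L<h/4$, a successful output on a valid input lies within $3h$ of $p_v$ for some solution $v$. Distinct points $p_v$ are at least $2\sigma>6h$ apart. Player 1 can therefore announce a solution by naming the vertex nearest to its output, using $\log N$ bits. On an invalid input every answer is correct. So the protocol uses at least $\Omega(N)-\log N\ge L^{cm}$ bits. □
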